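# Short facet proofs for the gapped trace polytope of multiple sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Althaus, Caprara, Lenhof and Reinert proved that the maximal clique, lifted mixed cycle and generalized transitivity inequalities define facets of the gapped trace polytope, provided their supports leave enough room in the strings involved. They also showed that all three classes can be separated in polynomial time. We give a much shorter proof of the three facet theorems, under weaker conditions of the same kind. It rests on a counting identity that replaces the gap variables by terms attached to two consecutive aligned pairs. For completeness, we also prove their separation bounds, using their algorithms. For $n$ characters and a nonnegative point, the bounds are $O(n^3)$ for cliques, $O(n^3)$ for cycles once the clique inequalities hold, and $O(n^4)$ for transitivity.

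## 1. Introduction

An *alignment* of strings $s^1,\dots,s^k$ distributes their characters over a sequence of columns, so that the characters of each string occupy distinct columns in their original order. Two characters in the same column are *aligned*. A *gap* of $s^i$ with respect to $s^j$ is a maximal run of characters of $s^i$ none of which is aligned with a character of $s^j$. The *multiple sequence alignment problem* assigns weights to aligned pairs and to gaps, and asks for an alignment of maximum weight. We write $n_i$ for the length of $s^i$ and $n=\sum_i n_i$. As in [3], we assume $n_i\ge4$.

The polyhedral study of the problem starts from Kececioglu's maximum weight trace formulation [10], in which gaps have no weight. Facets and separation algorithms for that formulation were obtained in [11, 13]. Althaus, Caprara, Lenhof and Reinert [2, 3], extending a model of Reinert [12], allowed an arbitrary weight for every gap. The main result of [3] concerns three exponentially large classes of valid inequalities for the resulting *gapped trace polytope*. Under technical conditions they define facets (Theorems 1–3 there), and each class is separable in polynomial time (Theorems 4–6 there). A Lagrangian approach to the problem was later developed in [4].

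To our knowledge, the facet proofs in [3] are the only published ones. Most of their length goes into three lemmas, one per class, showing that the coefficients of certain gap variables vanish. Each lemma lengthens a gap one character at a time, and nested case analyses keep the alignments feasible and tight along the way.

Here we eliminate the gap variables once, for all three classes. Every affine function of an alignment is a constant, plus a term for each aligned pair, plus a term for each two consecutive aligned pairs between the same strings. For two given strings, the terms of the last kind form a matrix with entries of the form $g(X)+g'(Y)$. Such a matrix is zero as soon as one row and one column are zero. It therefore suffices to test alignments at one convenient pair of characters in each string.

This gives all three facet theorems of [3], with the same numbering and weaker hypotheses:

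- A clique inequality needs two characters inside its interval, two outside, and two specified edges in its support.
- A cycle inequality needs two characters on either side of its reference nodes in each string of the cycle.
- A transitivity inequality needs its two node sets to be nonempty and proper. Nonemptiness is tacit in [3].

Several ingredients are borrowed. The inequalities, their explicit forms and the separation algorithms come from [3, 13]. Charging a gap to the aligned pairs on either side of it is familiar from dynamic programming with general gap costs [14]. Merging two alignments along a common string is the basic step of progressive alignment [6, 8]. Lemma 4 is analogous to the lifting theorem for clique partitioning in [5]. The simplification comes from Lemma 2 and the constructions that it permits. No result of [3] is used in the proofs.

## 2. Formulation and valid inequalities

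In this section we define the polytope and the three classes of inequalities, and then prove the facet theorems.

### 2.1. A graph-theoretic model

String $i$ is represented by an ordered set $V^i$ of $n_i$ nodes, with first node $\alpha_i$ and last node $\omega_i$. For $i\neq j$, the set $E^{ij}=E^{ji}$ consists of all edges $uw$ with $u\in V^i$ and $w\in V^j$. Let $V$ and $E$ be the sets of all nodes and all edges. When $i$ and $j$ are fixed, we identify nodes with their positions, and write $(l,m)$ for the edge from node $l$ of $V^i$ to node $m$ of $V^j$.

A *placement* is a map $\tau:V\to\mathbb R$ that is strictly increasing on each $V^i$. Its level sets are the *columns* of an alignment, and its *trace* is
$$F=\{uw\in E:\tau(u)=\tau(w)\}.$$
A node is *isolated* in $F$ if no edge of $F$ covers it. A trace is *on* a set $U$ of strings if all its edges join strings of $U$. Deleting all other edges from any trace leaves a trace on $U$.

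Two edges of $E^{ij}$ are *compatible* if one strictly precedes the other in both strings. A subset of $E^{ij}$ is a trace exactly when its edges are pairwise compatible. Thus $F\cap E^{ij}$ is linearly ordered for every trace $F$. Neighbours in this order are called *consecutive* in $F$.

Each trace $F$ determines a 0/1 vector $(x,y)$. We have $x_e=1$ if $e\in F$. For $i\ne j$ and a nonempty interval $J\subseteq V^i$, we have $y^{ij}_J=1$ if $J$ is a gap of string $i$ with respect to string $j$. The *gapped trace polytope* $\mathcal P$ is the convex hull of these vectors. The integer program of [3] describes the same vectors: its constraints say that $F$ is transitive, that the components of $F$ can be sorted into a placement, and that $y$ marks the gaps.

We write $x(C)=\sum_{e\in C}x_e$, and $x(S,T)$ for the sum over the edges between two node sets. For an interval $I\subseteq V^i$, put
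$$z^{ij}_I=\sum_{J\supseteq I}y^{ij}_J .$$
On a trace $F$, this equals 1 if no edge of $F\cap E^{ij}$ has an end in $I$, and 0 otherwise.

### 2.2. Valid inequalities

Let $I\subseteq V^i$ and $J\subseteq V^j$ be intervals. A *staircase* of $I\times J$ is the set of edges visited by a walk from $(\min I,\max J)$ to $(\max I,\min J)$ with steps $(1,0)$ and $(0,-1)$.

**Lemma 1.** *The edges of a staircase of $I\times J$ are pairwise incompatible, and every other edge of $I\times J$ is compatible with one of them. Every set of pairwise incompatible edges of $I\times J$ lies in a staircase.*

*Proof.* Along the walk, $l$ never decreases and $m$ never increases, so its edges are incompatible. The difference $l-m$ takes every value that occurs in $I\times J$, and distinct edges with the same difference are compatible. Finally, sort a set of pairwise incompatible edges by $l-m$. Then $l$ never decreases and $m$ never increases, so a walk can visit them all. □

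**Maximal clique inequalities.** For an interval $I\subseteq V^i$ and a staircase $K$ of $I\times V^j$, the inequality is
$$x(K)+z^{ij}_I\le1. \tag{1}$$
It is valid because a trace contains at most one edge of $K$, and such an edge has an end in $I$. The class also contains, for $1\le m<n_i$, the inequality
$$\sum_{J\cap\{m,m+1\}\neq\emptyset}y^{ij}_J\le1, \tag{2}$$
which holds because distinct gaps neither overlap nor touch.

**Lifted mixed cycle inequalities.** Take $t\ge3$ distinct strings, renumbered $1,\dots,t$, and read string indices modulo $t$. A *reference path* is a sequence $p_1,\dots,p_{t+1}$ with $p_r\in V^r$ for $r\le t$, in which $p_{t+1}$ is the predecessor of $p_1$ in $V^1$. For $r=1,\dots,t$, let $C_r$ be a staircase of $[p_r,\omega_r]\times[\alpha_{r+1},p_{r+1}]$. The inequality is
$$\sum_{r=1}^t x(C_r)\le t-1. \tag{3}$$
A trace contains at most one edge of $C_r$, and such an edge forces $\tau(p_r)\le\tau(p_{r+1})$. This cannot happen for all $r$, since $\tau(p_{t+1})<\tau(p_1)$. Hence (3) is valid.

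**Generalized transitivity inequalities.** Take three distinct strings, renumbered $1,2,3$, a node $v\in V^1$, and sets $S\subseteq V^2$ and $T\subseteq V^3$. The inequality is
$$x(v,S)+x(v,T)-x(S,T)\le1. \tag{4}$$
The column of $v$ contributes 1 to the left side if it meets $S\cup T$, and 0 otherwise. Any other column contributes $-1$ if it meets both $S$ and $T$, and 0 otherwise. Hence (4) is valid. It has the form of a 2-partition inequality for clique partitioning [7].

The facet theorems of [3] are stated for these explicit forms. The first two classes are introduced there by maximality, however, and we check that this makes no difference to separation.

A *clique* is a set of pairwise incompatible edges of $E^{ij}$, together with intervals of $V^i$ that pairwise overlap or touch and that contain the $V^i$-ends of all these edges. A *cycle family* consists of nonempty sets $C_r\subseteq E^{r,r+1}$ of pairwise incompatible edges, for $r=1,\dots,t$, such that every choice of one edge from each set gives a mixed cycle running through the strings in this order. This means that in each string $r$ the edge from $C_{r-1}$ ends no later than the edge from $C_r$, and in some string it ends strictly earlier.

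**Proposition 1.** *The supports of (1) and (2) are cliques, and every clique lies in one of them. The staircases in (3) form a cycle family, and every cycle family lies in one of this form.*

*Proof.* That these sets are cliques and cycle families is immediate from the definitions.

If a clique contains an edge, let $I$ be the smallest interval containing the $V^i$-ends of its edges, and apply Lemma 1. Otherwise, let $m$ be the earliest last node of its intervals, or $n_i-1$ if that node is $n_i$. All the intervals then meet $\{m,m+1\}$.

In a cycle family, each $C_r$ contains an edge that has both the earliest end in $V^r$ and the latest end in $V^{r+1}$. Call its $V^r$-end $p_r$. These edges give a mixed cycle, and we rotate the indices so that strictness occurs in string 1. With $p_{t+1}$ the predecessor of $p_1$, we get $C_r\subseteq[p_r,\omega_r]\times[\alpha_{r+1},p_{r+1}]$ for every $r$. Lemma 1 completes the proof. □

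Thus a nonnegative point violates the inequality of some maximal clique exactly when it violates one of (1) and (2). The same holds for maximal cycle families and (3).

### 2.3. Polyhedral results

**Preliminaries.** We regard affine functions of $(x,y)$ as functions of the trace. The *slack* $\sigma$ of a valid inequality is its right side minus its left side, and a trace is *tight* if its slack is zero.

We use the standard facet criterion. Suppose that some trace is not tight, and that every affine function $\varphi$ vanishing on the tight traces agrees with a multiple of $\sigma$ on all traces. Then the face has codimension one, so it is a facet. In each application we subtract a multiple of $\sigma$ so that $\varphi$ vanishes on one chosen non-tight trace, and then show that $\varphi$ vanishes on every trace.

**Three lemmas.** The first lemma removes the gap variables.

**Lemma 2.** *Every affine function $\varphi$ of $(x,y)$ can be written, on traces, as*
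$$\varphi(F)=c+\sum_{e\in F}\pi_e+\sum_{\{e,f\}\text{ consecutive in }F}h(e,f), \tag{5}$$
*where, for compatible edges with ends $u,u'\in V^i$ and $w,w'\in V^j$,*
$$h(uw,u'w')=g^{ij}(\{u,u'\})+g^{ji}(\{w,w'\}) \tag{6}$$
*for suitable real functions $g^{ij}$.*

*Proof.* Functions of this form make up a vector space containing the constants and every $x_e$. By downward induction on $|J|$, each $y^{ij}_J$ is a linear combination of the $z^{ij}_I$. It therefore suffices to treat $z^{ij}_I$.

Suppose that $d$ edges of $F\cap E^{ij}$ have an end in $I$. They form a contiguous block, which contains $d-1$ consecutive pairs if $d\ge1$, and none if $d=0$. In both cases
$$z^{ij}_I=1-x(I,V^j)+\#\{\text{consecutive pairs in }F\cap E^{ij}\text{ with both }V^i\text{-ends in }I\}.$$
This has the required form. □

From now on, $c$, $\pi$ and $h$ denote the coefficients of a function $\varphi$ that vanishes on all tight traces. Lemma 2 has two consequences.

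*Insertion.* Let $e\in E^{ij}\setminus F$, and suppose that $F$ and $F\cup\{e\}$ are both tight traces. Then (5) gives
$$\pi_e=0\ \text{ if }F\cap E^{ij}=\emptyset,\qquad \pi_e+h(e,f)=0\ \text{ if }F\cap E^{ij}=\{f\}. \tag{7}$$

*Null pairs.* Call two nodes of $V^i$ a *null pair* for $E^{ij}$ if $h(e,f)=0$ for all compatible $e,f\in E^{ij}$ that have these two nodes as their $V^i$-ends. If $V^i$ has a null pair, then $g^{ji}$ is constant by (6), so on $E^{ij}$ the value of $h$ depends only on the $V^i$-ends. Consequently, **if both $V^i$ and $V^j$ have a null pair, then $h=0$ on $E^{ij}$.**

**Lemma 3.** *Let $F_1$ and $F_2$ be traces on sets of strings $U_1$ and $U_2$ that share at most one string. Add to $F_1\cup F_2$ the edge $uu'$ whenever $uw\in F_1$ and $wu'\in F_2$ for some node $w$. The result, denoted $F_1\vee F_2$, is a trace, and it restricts to $F_1$ on $U_1$ and to $F_2$ on $U_2$. In particular, $F_1\cup F_2$ is a trace if no node is covered by both.*

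*Proof.* Take placements $\tau_1,\tau_2$ of the nodes of $U_1,U_2$ with these traces. Compose $\tau_2$ with an increasing bijection of $\mathbb R$ so that it agrees with $\tau_1$ on the shared string, if any, and so that its columns missing that string avoid all values of $\tau_1$. Combine the two maps, and give the remaining nodes unused positions. □

The last lemma disposes of the strings that an inequality does not involve.

**Lemma 4.** *Suppose that the slack of a trace depends only on its restriction to a set $U$ of strings. Suppose also that every node, with at most one exception, is isolated in some tight trace. Then $\pi$ and $h$ vanish on $E^{ij}$ whenever $j\notin U$.*

*Proof.* Let $e=uw$, where $w\in V^j$ and $u\in V^i$ is not exceptional. Choose a tight trace $F$ on $U$ in which $u$ is isolated. By (7), inserting $e$ into $F$ gives $\pi_e=0$. For any $f$ compatible with $e$, the trace $F\vee\{e,f\}$ is $F\vee\{f\}$ with $e$ inserted, and both are tight. So $h(e,f)=0$. At least one of two compatible edges has a non-exceptional $V^i$-end, and therefore $h=0$ on $E^{ij}$.

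An exceptional node $v$ lies in a string of $U$. Take any tight $F$ on $U$. The tight trace $F\vee\{vw\}$ adds to $F$ the edge $vw$ and some edges $uw$ with $u\ne v$. Hence $\pi_{vw}=0$ as well. □

**The facet proofs.**

**Theorem 1.** *Let $I=[a,b]$ with $a<b$. Suppose that at least two nodes of $V^i$ lie outside $I$, and that $K$ contains $(a,n_j-1)$ and $(b,2)$. Then (1) defines a facet of $\mathcal P$.*

*Proof.* A trace is tight exactly when it meets $K$ or has no edge of $E^{ij}$ with an end in $I$. The empty trace is tight, so $c=0$, and by Lemma 4 we need only consider $E^{ij}$. We have $\pi_e=0$ if $e\in K$ or if the $V^i$-end of $e$ lies outside $I$, since $\{e\}$ is then tight. The edge $(a,1)$ is compatible with $(b,2)$, so it is not in $K$ and is not tight on its own. We may therefore assume $\pi_{(a,1)}=0$.

Any two nodes outside $I$ form a null pair, by (7). Thus $h$ depends only on the $V^i$-ends $p,q$ of its arguments. We write it as $h(p,q)=h(q,p)$, and it is zero when $p,q\notin I$.

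Let $q\in I$. By hypothesis, $K$ contains an edge $(q,m)$ with $m>1$ and an edge $(q,m')$ with $m'<n_j$. Inserting $(p,1)$ into $\{(q,m)\}$, or $(p,n_j)$ into $\{(q,m')\}$, gives
$$h(p,q)=-\pi_{(p,1)}\quad\text{for }p<q,\qquad h(p,q)=-\pi_{(p,n_j)}\quad\text{for }p>q.$$
For $p\notin I$ the right sides are zero. For $p<q$ in $I$, the two formulas give
$$h(p,q)=h(p,b)=h(a,b)=-\pi_{(a,1)}=0.$$
Hence $h=0$. Every remaining edge $e$ lies in $I\times V^j$, so by Lemma 1 it is compatible with some $f\in K$. Inserting $e$ into $\{f\}$ gives $\pi_e=0$. □

The hypotheses in [3] are $a>1$, $b<n_i$, $b\ge a+2$ and $(a,n_j-2),(b,3)\in K$. They imply ours, because $K$ starts at $(a,n_j)$ and ends at $(b,1)$.

For the cycle inequalities, call $p_1,\dots,p_{t+1}$ the *reference nodes*. String 1 contains two of them, and every other string of the cycle contains one. Any other node of these strings is *low* if it precedes the reference nodes of its string, and *high* if it follows them.

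**Theorem 2.** *If each string of the cycle has at least two low nodes and at least two high nodes, then (3) defines a facet of $\mathcal P$.*

*Proof.* The staircase $C_r$ begins with $f_r=p_rp_{r+1}$ and ends with $e_r=\omega_r\alpha_{r+1}$, for $r=1,\dots,t$. Subscripts of $C$, $e$ and $f$ are read modulo $t$. A trace is tight exactly when it meets all but one of the staircases.

By Lemma 3, pairwise disjoint edges that link the strings along a path form a trace. In particular, any $t-1$ of the edges $e_r$ form a tight trace, and every node is isolated in one of these traces. By Lemma 4, we need only consider strings $1,\dots,t$. The empty trace is not tight, so we may assume $c=0$.

*Step 1: the terms $h$, and most edges with a low or high end.* Fix strings $r\ne s$ with $s\ne r-1$, and let
$$B=\{e_q:q\ne r-1,\ s-1\}\cup\{f_{r-1}\}.$$
These disjoint edges link the strings along the path $s,s+1,\dots,s-1$, so $B$ is a tight trace. It has no edge in $E^{rs}$. The low nodes of $V^r$ are isolated in $B$, and so are all nodes of $V^s$ except $\omega_s$, whose column is $\{\omega_s,\alpha_{s+1}\}$.

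In a placement of $B$, the edges $e_s,\dots,e_{r-2}$ force all of $V^s$ to lie strictly to the left of the column of $f_{r-1}$. The low nodes of $V^r$ may be moved to any increasing positions to the left of that column. So let $M\subseteq E^{rs}$ be any trace whose $V^r$-ends are low. Move these ends into the columns of their partners, and the other low nodes of $V^r$ to unused positions. The resulting trace is
$$B_M=B\cup M\cup\{u\alpha_{s+1}:u\omega_s\in M\}.$$
It is tight because it contains $B$, and $B_M\cap E^{rs}=M$.

Let $e=uw$ with $u\in V^r$ low and $w\in V^s\setminus\{\omega_s\}$. Inserting $e$ into $B$ gives $\pi_e=0$. If $f\in E^{rs}$ follows $e$ in both strings and also has a low $V^r$-end, then $B_{\{e,f\}}=B_{\{f\}}\cup\{e\}$, so $h(e,f)=0$. Thus two low nodes of $V^r$ form a null pair for $E^{rs}$ whenever $s\ne r-1$.

Reversing all strings and the reference path preserves the form of (3) and exchanges low with high. So two high nodes of $V^r$ form a null pair for $E^{rs}$ whenever $s\ne r+1$. Since $t\ge3$, one of these two statements applies to every ordered pair $(r,s)$. Both sides of every $E^{rs}$ therefore have a null pair, and $h=0$ everywhere.

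It remains to treat $w=\omega_s$ in the construction above. Comparing $B_{\{u\omega_s\}}$ with $B$ gives $\pi_{u\omega_s}+\pi_{u\alpha_{s+1}}=0$. The second term is zero by the case already proved, applied to the ordered pair $(s+1,r)$: the node $\alpha_{s+1}$ is low, $r\notin\{s,s+1\}$, and $u\ne\omega_r$. Using reversal again, we obtain for $e\in E^{rs}$:
$$\pi_e=0\quad\text{if its }V^r\text{-end is low and }s\ne r-1,\text{ or is high and }s\ne r+1. \tag{8}$$

*Step 2: edges between neighbouring strings.* For each $r$ we have $\sum_{q\ne r}\pi_{e_q}=0$, so all $\pi_{e_q}$ are zero. Let $M\subseteq E^{r,r+1}$ be a trace that meets $C_r$ and does not cover $\omega_{r+1}$. By Lemma 3, $M\cup\{e_q:q\ne r-1,r\}$ is a tight trace. Hence
$$\sum_{e\in M}\pi_e=0. \tag{9}$$
In particular, $\pi=0$ on $C_r$.

Now let $e$ be an edge that is not covered by (8), lies in no $C_r$, and does not join two reference nodes. Then $e=uw$ for some $r$, with $u\in V^r$ not low and $w\in V^{r+1}$ not high. We claim that $e$ is compatible with some $f\in C_r$. If $e$ lies in the rectangle of $C_r$, this is Lemma 1. Otherwise, either $r=1$, $u=p_{t+1}$ and $w$ is low, or $r=t$, $w=p_1$ and $u$ is high. In both cases $f=f_r$ works. Applying (9) to $M=\{e,f\}$ gives $\pi_e=0$.

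*Step 3: edges between reference nodes.* The edges left are $p_rp_s$ with $1\le r<s\le t+1$ and $2\le s-r\le t-1$. We use induction on $s-r$. Put $p_r,\dots,p_s$ into one column, and attach the other strings, if any, by the edges $e_q$ with $s\le q\le r+t-2$. By Lemma 3 this is a trace, and it meets every staircase except $C_{r-1}$. Each of its edges other than $p_rp_s$ has coefficient zero, by Step 2 or by induction. Hence $\pi_{p_rp_s}=0$. □

The hypothesis in [3] amounts to three low and three high nodes in each string of the cycle.

**Theorem 3.** *If $\emptyset\ne S\ne V^2$ and $\emptyset\ne T\ne V^3$, then (4) defines a facet of $\mathcal P$.*

*Proof.* A trace is tight exactly when the column of $v$ meets $S\cup T$ and no other column meets both $S$ and $T$. Let $a\in S$ and $b\in T$ be arbitrary. The traces $\{va\}$ and $\{vb\}$ are tight, and every node except $v$ is isolated in one of them. By Lemma 4, we need only consider strings $1,2,3$. The empty trace is not tight, so we may assume $c=0$.

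The tight traces $\{va\}$, $\{vb\}$ and $\{va,vb,ab\}$ give $\pi_{va}=\pi_{vb}=\pi_{ab}=0$. An edge of $E^{23}$ whose $V^2$-end is not in $S$ can be inserted into $\{va\}$. One whose $V^3$-end is not in $T$ can be inserted into $\{vb\}$. Hence $\pi=0$ on $E^{23}$.

For any trace $M\subseteq E^{12}$, the trace $\{vb\}\vee M$ is tight. It consists of $M$, the edge $vb$, and at most one edge of $E^{23}$, so $\varphi(M)=0$. Taking $M$ with one edge and then with two shows that $\pi$ and $h$ vanish on $E^{12}$. By symmetry they vanish on $E^{13}$.

Finally, take $u\in V^2\setminus S$ and $a\in S$. For any trace $M\subseteq E^{23}$ with $V^2$-ends $u$ and $a$, the trace $\{va\}\vee M$ is tight. Its edges outside $M$ lie in $E^{12}\cup E^{13}$, so $\varphi(M)=0$. Thus $\{u,a\}$ is a null pair for $E^{23}$. By symmetry $V^3$ also has one, and $h=0$ on $E^{23}$. □

The hypothesis in [3] asks for three consecutive nodes outside $S$ and three outside $T$. It does not state that $S$ and $T$ are nonempty, but this is needed there too. If $T=\emptyset$, every tight trace satisfies $x_{vu}=0$ for the three nodes $u$ outside $S$, so the face is not a facet.

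## 3. Separation procedures

In this section we prove the separation bounds. The algorithms are those of [3], with the staircase recursion going back to [13]. We supply two details: the shortest path in Theorem 5 may visit a string twice, and Theorem 6 needs a flow bound suited to strings of unequal length. Throughout, $(x^*,y^*)$ is a nonnegative point, and time counts arithmetic operations and comparisons.

**Maximal clique inequalities.**

**Theorem 4.** *One can decide in $O(n^3)$ time whether $(x^*,y^*)$ violates an inequality (1) or (2).*

*Proof.* Fix $i$, $j$ and $a\in V^i$. Let $W(l,m)$ be the largest $x^*$-weight of a staircase of $[a,l]\times[m,n_j]$. Then
$$W(l,m)=x^*_{(l,m)}+\max\{W(l-1,m),\,W(l,m+1)\},$$
where terms out of range are zero. This table takes $O(n_in_j)$ time.

Let $Y(l,m)$ be the sum of the $y^*$-values, with respect to string $j$, of the intervals $[p,q]\subseteq V^i$ with $p\le l$ and $q\ge m$. Two-dimensional prefix sums give all these values in $O(n_i^2)$ time. The largest left side of (1) for $I=[a,b]$ is $W(b,1)+Y(a,b)$, and the left side of (2) is $Y(m+1,m)$. The total time is $O(\sum_{i,j}n_i^2n_j)=O(n^3)$. □

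**Lifted mixed cycle inequalities.**

**Theorem 5.** *If $(x^*,y^*)$ satisfies the maximal clique inequalities, one can decide in $O(n^3)$ time whether it violates an inequality (3).*

*Proof.* For $u\in V^i$ and $w\in V^j$ with $i\ne j$, introduce an arc from $u$ to $w$ of length
$$d(u,w)=1-\max\{x^*(C):C\text{ a staircase of }[u,\omega_i]\times[\alpha_j,w]\}.$$
The recursion above, run backwards from $(\omega_i,\alpha_j)$, gives all lengths in $O(n^2)$ time. By Lemma 1 and (1), they are nonnegative. Moving $u$ earlier or $w$ later enlarges the rectangle, and so does not increase $d(u,w)$.

A reference path supports a violated inequality (3) exactly when its length is less than 1. Call a walk *descending* if it ends in its starting string, at an earlier node. One all-pairs shortest path computation decides in $O(n^3)$ time whether some descending walk has length less than 1. Every reference path is descending, so it remains to turn such a walk into a reference path.

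Let $u_1,\dots,u_{t+1}$ be a descending walk of length less than 1 with the fewest arcs. Suppose that $u_a$ and $u_b$ lie in the same string, with $a<b\le t$. If $u_b<u_a$, the part between them is descending. Otherwise, we can go directly from $u_a$ to $u_{b+1}$ without increasing the length. Both cases contradict minimality, so $u_1,\dots,u_t$ lie in distinct strings. We may also move $u_{t+1}$ to the predecessor of $u_1$.

Finally, $t\ne1$ because arcs join different strings. If $t=2$, the staircases of the two arcs join end to end into one staircase of $V^i\times V^j$. By (1) its weight is at most 1, so the walk has length at least 1, a contradiction. Thus $t\ge3$, and the walk is a reference path. □

**Generalized transitivity inequalities.**

**Theorem 6.** *One can decide in $O(n^4)$ time whether $(x^*,y^*)$ violates an inequality (4).*

*Proof.* Fix a node $v$ and two strings $i\ne j$ not containing it. Build a network with the following arcs, for all $u\in V^i$ and $w\in V^j$:

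- from a source to $u$, with capacity $x^*_{vu}$;
- from $u$ to $w$, with capacity $x^*_{uw}$;
- from $w$ to a sink, with capacity $x^*_{vw}$.

Every cut has a source side consisting of the source, a set $S\subseteq V^i$, and a set $V^j\setminus T$. Its capacity is
$$x^*(v,V^i)+x^*(v,V^j)-\big(x^*(v,S)+x^*(v,T)-x^*(S,T)\big).$$
A minimum cut therefore maximizes the left side of (4).

Ahuja, Orlin, Stein and Tarjan [1] compute a maximum flow in $O(N_1m+N_1^3)$ time in a bipartite network with $m$ arcs whose smaller side has $N_1$ nodes. Our network is bipartite with sides of sizes $n_i+1$ and $n_j+1$, so the time is $O(n_i^2n_j)$. Summing over $v$, $i$ and $j$ gives $O(n^4)$. □

## 4. Conclusions and further work

The facet and separation theorems of [3] follow from the arguments above, with weaker hypotheses in all three facet theorems. The gap variables are handled by one counting identity, and the strings outside an inequality by one lemma. What remains for each class is to find null pairs and to compute the edge coefficients.

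Our conditions are sufficient, and we do not claim that they are necessary. It would be natural to use Lemma 2 to classify the remaining inequalities, whose supports come closer to the ends of the strings. The lemma may also help with related alignment models in which unaligned intervals carry weights, such as the one in [9].

## Appendix: Table of notation

| Symbol | Meaning |
|---|---|
| $V^i$, $\alpha_i$, $\omega_i$ | nodes of string $i$, its first node, its last node |
| $E^{ij}$ | edges between strings $i$ and $j$ |
| $x_e$, $y^{ij}_J$ | alignment variable, gap variable |
| $z^{ij}_I$ | indicator that no node of $I$ is aligned with string $j$ |
| $c$, $\pi$, $h$ | coefficients of an affine function in (5) |
| $F_1\vee F_2$ | merge of two traces sharing at most one string |
| $p_1,\dots,p_{t+1}$ | reference path of a cycle inequality |
| $f_r$, $e_r$ | first and last edge of the staircase $C_r$ |
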